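# State-Dependent Association Probabilities for the Feedback Particle Filter: Exactness and Sharp Fast-Switching Rates on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic data association-feedback particle filter (PDA-FPF) of Yang and Mehta is consistent with a modified Kushner–Stratonovich equation. This paper shows that the modified equation is in general biased, and gives guarantees relative to the Bayes posterior instead. All results concern the infinite-particle limit. The remedy is to let the association probabilities depend on the state of the particle. For smooth models on a torus, the resulting single-population filter exists and is exact.

A version driven by finitely many auxiliary variables is then constructed. For a scalar sensor it needs at most three gain functions, whatever the number of observations or targets. For bounded sensors on $\mathbb R^d$, under regularity and moment conditions, each of its solutions is within expected relative entropy $CT\lambda^{-3}$ of the posterior on $[0,T]$. Here $\lambda\ge1$ is the relaxation rate of the association process. For smooth torus models, clipping the auxiliary variables removes the factor $T$.

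For smooth torus models with a nonconstant sensor, the least achievable error (relative entropy plus excess prediction error, on a fixed horizon) is also determined for the gains of any finite family of smooth functions. As $\lambda\to\infty$ it has order $\lambda^{-k}$, with an explicit $k\in\{0,1,2,3\}$.

## I. Introduction

A tracker in a surveillance or navigation system rarely knows which observation came from which target. The probabilistic data association (PDA) filter weights each observation by the probability that it is the correct one [2]. Such a method raises two questions:

1. Does the algorithm reproduce the equation for which it was designed?
2. How close is the solution of that equation to the posterior?

The feedback particle filter (FPF) [3] steers equally weighted particles by a gain multiplied by an innovation error; see [6], [7] for later theory. Yang and Mehta [1] combined it with PDA. Their main theorem answers the first question: if the gain solves a certain Poisson equation, the particle distribution obeys a modified Kushner–Stratonovich (K-S) equation. They also identify the solution of that equation with the posterior. This identification fails in general (Proposition II.1), so the second question remains.

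A formally exact alternative is the interacting multiple model FPF [4], based on the hybrid filtering equations in [5]. It uses one population for each discrete mode. For $M$ targets this means $M!$ populations.

The classical assumption that associations are redrawn at every scan corresponds to fast switching, which is the domain of averaging [8]. For slow-fast diffusions, Imkeller et al. [9] prove that the averaged filter has error $O(\sqrt\varepsilon)$ against smooth test functions on a finite horizon, where $\varepsilon$ is the fast time scale. Papanicolaou and Spiliopoulos [10] identify a fluctuation of that order in the log-likelihood. The model in [9] lets the fast variable drive the slow one, which is not allowed here.

This paper keeps a single population and the feedback structure, and changes the prediction made by a particle:

$$
[\text{Prediction}]=[\text{Association probability at the particle's state}]\cdot[\text{Sensor output}].
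$$

The gain is the one belonging to this prediction. The consequences are as follows.

1. For smooth torus models, the filter exists and equals the posterior at every switching rate.
2. For regular models with bounded sensors, solutions of an explicit finite-gain version have total variation error $O(\varepsilon^{3/2})$ on finite horizons, with $\varepsilon=1/\lambda$. For smooth torus models the bound is uniform in time after clipping.
3. For smooth torus models with a nonconstant sensor, matching lower bounds hold for large $\lambda$, in a criterion that includes the prediction error. With the gain used in [1], no rule for computing the weights improves on the order of plain averaging. No finite family of gains improves on the order in item 2.

Sec. II reviews the PDA-FPF and computes its bias. Sec. III presents the new filter and the main theorems, and Sec. IV extends them to multiple targets. The proofs are in the Appendix.

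## II. Preliminaries: The PDA-FPF

The single-target model of [1] is

$$
dX_t=a(X_t)\,dt+dB_t,\qquad X_0\sim p_0, \tag{1}
$$

$$
dZ_t^m=1_{[A_t=m]}\,h(X_t)\,dt+dW_t^m,\qquad m=1,\dots,M. \tag{2}
$$

The chain $A_t\in\{0,\dots,M\}$ starts from the uniform distribution and jumps to each other state at rate $q$. The processes $B,W$ are standard Wiener processes, and $X_0,B,A,W$ are independent. The posterior $p_t^*$ is the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$.

Write $p(f)=\int f\,dp$ and $\mathcal L=a\cdot\nabla+\frac12\Delta$, with adjoint $\mathcal L^\dagger$. Measures are identified with their densities.

The PDA-FPF is

$$
dX_t^i=a(X_t^i)dt+dB_t^i+\sum_{m=1}^M\beta_t^m\mathsf K_t(X_t^i)\circ\Big(dZ_t^m-\Big[\tfrac{\beta_t^m}{2}h(X_t^i)+\big(1-\tfrac{\beta_t^m}{2}\big)\hat h_t\Big]dt\Big). \tag{3}
$$

Here $p_t$ is the law of $X_t^i$ given $\mathcal Z_t$, $\hat h_t=p_t(h)$, and $\nabla\cdot(p_t\mathsf K_t)=-(h-\hat h_t)^Tp_t$. The theorem in [1, Sec. III-C] states that $p$ obeys

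$$
dp_t=\mathcal L^\dagger p_t\,dt+\sum_{m=1}^M\beta_t^m(h-\hat h_t)^T(dZ_t^m-\hat h_t\,dt)\,p_t . \tag{4}
$$

The next statement is proved in Appendix A.

**Proposition II.1.** Let the state space be a torus, with $a,h$ smooth and $h$ scalar. Let $p$ be an adapted probability-valued solution of (4) starting at $p_0$. Let $\beta_t^m$ be either $\mathsf P(A_t=m\mid\mathcal Z_t)$ or a $[0,1]$-valued solution of the association filter in [1, Sec. III-B]. Then, uniformly in $q$, as $t\downarrow0$,

$$
\mathsf E\,p_t(h)-\mathsf E\,h(X_t)=-\Big(\frac{M}{M+1}\Big)^2p_0(h)\operatorname{Var}_{p_0}(h)\,t+O(t^{3/2}).
$$

The left side vanishes for the posterior. Thus (4) does not describe $p^*$ when $p_0(h)\operatorname{Var}_{p_0}(h)\ne0$, and the error persists as $q\to\infty$.

*Remark 1.* The derivation of (4) in [1] factors a conditional expectation of a product. The variables $X_t$ and $A_t$ are independent a priori, but they are generally dependent given $\mathcal Z_t$.

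## III. Feedback Particle Filter with State-Dependent Association

### A. Problem statement, assumptions and notation

To cover Sec. IV with the same proofs, write the observations as

$$
dZ_t=F_{A_t}(X_t)\,dt+dW_t,\qquad Z_t\in\mathbb R^r. \tag{5}
$$

The chain lives on a finite set $\mathcal A$, again with uniform initial law and jump rate $q$. Its relaxation rate is $\lambda=q|\mathcal A|$. In model (2), $F_0=0$, and $F_m$ has $h$ in block $m$ and zeros elsewhere.

Angle brackets denote the uniform average over $\alpha\in\mathcal A$. Set

$$
\bar F=\langle F\rangle,\qquad v_\alpha=F_\alpha-\bar F,\qquad \Sigma=\langle vv^T\rangle .
$$

One of the following is always assumed.

**(A1)** The state space is $\mathbb R^d$. The drift $a$ is $C^1$ with bounded derivative, and $\sup_{t\ge0}\mathsf E|a(X_t)|^n<\infty$ for all $n$. The sensor $h$ is $C^2$ and is bounded together with its first two derivatives. The prior density is positive and $C^1$, with $\mathsf E|\nabla\log p_0(X_0)|^4<\infty$.

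**(A2)** The state space is the torus $\mathbb T^d$, the functions $a,h,p_0$ are smooth, and $p_0>0$.

Constants may depend on the model, including $d$ and $M$. They do not depend on $\lambda$.

### B. Association probabilities and their approximation

The state-dependent association probabilities, and the prediction they define, are

$$
\beta_t^\alpha(x)=\mathsf P(A_t=\alpha\mid X_t=x,\mathcal Z_t),\qquad H_t(x)=\sum_\alpha\beta_t^\alpha(x)F_\alpha(x). \tag{6}
$$

Progressively measurable versions are used. Computing $H$ requires solving a system of stochastic PDEs, so it serves as a benchmark. Its approximations need only the following variables, all starting at zero:

$$
d\xi_t=-\lambda\xi_t\,dt+dZ_t,\qquad d\Xi_t=-\lambda\Xi_t\,dt+\xi_t\,dZ_t^T,\qquad d\tau_t=(1-\lambda\tau_t)\,dt. \tag{7}
$$

Define

$$
\begin{aligned}
&G^{(0)}=0,\qquad G^{(1)}=\bar F,\qquad G_t^{(2)}=\bar F+\Sigma\xi_t,\\
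&G_t^{(3)}=\bar F+\Sigma\xi_t+\langle v\,(v^T\Xi_tv)\rangle-\tau_t\Sigma\bar F .
\end{aligned} \tag{8}
$$

The components of $G_t^{(k)}$ lie in a fixed finite-dimensional space $V_k$ of functions of $x$:

- $V_0=\{0\}$, and $V_1$ is spanned by the entries of $\bar F$.
- $V_2$ is spanned by $V_1$ and the entries of $\Sigma$.
- $V_3$ is spanned by $V_2$ and the entries of $\Sigma\bar F$ and $\langle v\otimes v\otimes v\rangle$.

### C. The filter and its accuracy

A *prediction function* is a finite or countable sum $G_t(x)=\sum_jc_t^jg_j(x)$. The $g_j$ are deterministic continuous functions with $\sum_j\|g_j\|_\infty^2<\infty$. The weights $c_t^j\in\mathbb R^r$ form a continuous $\mathcal Z_t$-adapted process in $\ell^2$. They may therefore depend on the whole observation history and on the particle distribution.

The filter with prediction function $G$ is

$$
dX_t^i=a(X_t^i)\,dt+dB_t^i+\mathsf K_t(X_t^i)\circ\Big(dZ_t-\tfrac12\big[G_t(X_t^i)+\hat G_t\big]dt\Big), \tag{9}
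$$

where $\hat G_t=p_t(G_t)$. The pair $(X_0^i,B^i)$ is a copy of $(X_0,B)$, independent of the model. As in [1], the symbol $\circ$ means the Itô integral plus $\frac12\sum_l(\mathsf K^l\cdot\nabla)\mathsf K^l\,dt$, where $\mathsf K^l$ are the columns of the gain. These satisfy

$$
p_t(\mathsf K_t^l\cdot\nabla\psi)=p_t\big((G_t^l-\hat G_t^l)\psi\big)\qquad\text{for all }\psi\in C_c^1. \tag{10}
$$

A *solution* consists of a process $X^i$ adapted to $(X_0^i,B^i,Z)$ and a $\mathcal Z_t$-adapted gain, with $\mathsf K$ and $\nabla\mathsf K$ continuous in $(t,x)$.

For a finite sum one can take $\mathsf K_t=\sum_j\nabla\phi_j\,(c_t^j)^T$, where $\nabla\cdot(p_t\nabla\phi_j)=-(g_j-p_t(g_j))p_t$. Each nonconstant $g_j$ thus costs one gain function.

The corresponding K-S equation, with initial value $p_0$, is

$$
dp_t(f)=p_t(\mathcal Lf)\,dt+\operatorname{Cov}_{p_t}(f,G_t)^T(dZ_t-\hat G_t\,dt),\qquad f\in C_c^\infty. \tag{11}
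$$

Denote its solution by $p^G$. With $D$ the relative entropy and $\hat H_t=p_t^*(H_t)$, define the error

$$
\mathcal E_T(G)=\sup_{t\le T}\Big\{\mathsf E\,D(p_t^*\,\|\,p_t^G)+\frac12\int_0^t\mathsf E|\hat H_s-\hat G_s|^2ds\Big\}.
$$

The first term controls total variation by Pinsker's inequality, $\|p^*-p\|_1^2\le2D(p^*\|p)$. The integrand is the excess mean-square error in predicting $F_{A_s}(X_s)$.

The first theorem compares the filter with the posterior. Its proof is in Appendix B.

**Theorem III.1.** Assume (A1) or (A2), and let $G$ be a prediction function.

(i) Equation (11) has a unique adapted probability-valued solution $p^G$. Every solution of (9)–(10) has conditional law $p^G$.

(ii) For every $T$,

$$
\mathcal E_T(G)\le\frac12\int_0^T\mathsf E|H_t(X_t)-G_t(X_t)|^2\,dt .
$$

(iii) Under (A2), the system (9)–(10) has a solution with gradient gain whenever $t\mapsto G_t$ is continuous in $C^\infty(\mathbb T^d)$. The field $H$ is a prediction function of this kind. With $G=H$ the filter is exact: $p_t=p_t^*$ for every $t$ and every $q$.

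*Remark 2.* With $G_t^m=\beta_t^mh+(1-\beta_t^m)\hat h_t$, equation (9) is (3) and equation (11) is (4). Part (i) therefore contains the consistency statement of [1]. It also explains the bias: (3) treats clutter as having mean $\hat h_t$, whereas in (2) its mean is zero.

The main result determines what finitely many gains can achieve. Its three parts are proved in Appendices C, D and E.

**Theorem III.2.** Let $\lambda\ge1$.

(i) Under (A1) or (A2), there is a constant $C$ such that, for all $T$ and $k=0,1,2,3$,

$$
\mathcal E_T(G^{(k)})\le CT\lambda^{-k}.
$$

(ii) Assume (A2). Obtain $G$ from $G^{(k)}$ by replacing $\xi_t,\Xi_t$ in (8) with their projections onto the Euclidean unit balls. Then

$$
\sup_{t\ge0}\mathsf E\,D(p_t^*\,\|\,p_t^G)\le C\lambda^{-k}.
$$

(iii) Assume (A2), with $h$ nonconstant. Fix $T>0$ and a finite-dimensional space $V\subset C^\infty(\mathbb T^d)$. Put $k=\max\{j\le3:V_j\subset V\}$. There are $c,C,\lambda_0>0$, depending also on $T$ and $V$, such that

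$$
c\lambda^{-k}\le\inf_G\mathcal E_T(G)\le C\lambda^{-k}\qquad(\lambda\ge\lambda_0).
$$

The infimum runs over all prediction functions with components in $V$.

*Remark 3.* Several ingredients are known.

- The equation for $p^*$ obtained by putting $G=H$ in (11) is the marginal equation in [4, Thm. 1], which refers to [5]. Passing from $F$ to $H$ is analogous to Gyöngy's projection [12].
- The entropy decomposition behind Theorem III.1(ii) follows Clark, Ocone and Coumarbatch [11].
- The proofs also use Bismut's integration by parts [13], Nummelin's splitting [14], and Clark's pathwise form of the Zakai equation [15].
- The last step of the lower bound is modelled on Ocone's argument for estimation algebras [16].

The main new contributions are the filter (7)–(9) and Theorem III.2.

### D. Example: Scalar sensor

Let $h$ in (2) be scalar, and let $e_m$ be the coordinate vectors of $\mathbb R^M$. Put

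$$
\mu=\frac1{M+1},\qquad b_m=e_m-\mu\mathbf 1,\qquad \Gamma=\mu I-\mu^2\mathbf 1\mathbf 1^T.
$$

Then $\bar F=\mu h\mathbf 1$, $\Sigma=h^2\Gamma$ and $\Sigma\bar F=\mu^3h^3\mathbf 1$. Hence $V_k=\operatorname{span}\{h,\dots,h^k\}$. The $m$-th component of $G_t^{(3)}$ is $\tilde\beta_t^m(x)h(x)$, where

$$
\tilde\beta_t^m(x)=\mu\Big[1+h(x)\,b_m^T\xi_t+h(x)^2\big(b_m^T\Xi_tb_m-\operatorname{tr}(\Gamma\Xi_t)-\mu^2\tau_t\big)\Big].
$$

The algorithm propagates (7), computes the gains for $h,h^2,h^3$, and applies (9).

In the setting of Theorem III.2(iii), the architecture of [1] has $V=\operatorname{span}\{1,h\}$. Its best possible error is of order $\lambda^{-1}$, however the weights are computed. Adding the gain for $h^2$ gives $\lambda^{-2}$, and adding the gain for $h^3$ gives $\lambda^{-3}$. No finite number of further gains improves the order.

For a nonconstant vector sensor, the architecture of [1] also has $k=1$. Otherwise the span of $1$ and the components of $h$ would be closed under products, and would contain all powers of a nonconstant function.

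## IV. Multiple Target Tracking

### A. Problem statement and result

Consider the model of [1, Sec. IV], with $M\ge2$ independent targets of the form (1) and joint state $x=(x^1,\dots,x^M)$. The set $\mathcal A$ consists of the permutations of $\{1,\dots,M\}$, and

$$
F_\alpha(x)=\big(h(x^{\alpha_1}),\dots,h(x^{\alpha_M})\big).
$$

The initial association is taken to be uniform, and $\lambda=qM!$. The filter (9) acts on the joint state, whereas [1] runs a separate population for each target.

**Theorem IV.1.** Theorems III.1 and III.2 hold for this model, with their respective assumptions imposed on the joint state.

Appendices B–E treat both models together.

### B. Example: Scalar sensor

Put

$$
\bar h(x)=\frac1M\sum_nh(x^n),\qquad S_j(x)=\sum_n\big(h(x^n)-\bar h(x)\big)^j,\qquad \Pi=I-\frac1M\mathbf 1\mathbf 1^T.
$$

The second and third moment tensors of $v$ are permutation invariant and sum to zero in each index. They are therefore determined by their diagonal entries, $S_2/M$ and $S_3/M$. This gives

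$$
G_t^{(3)}=\bar h\,\mathbf 1+\frac{S_2}{M-1}\,\Pi\xi_t+\frac{MS_3}{(M-1)(M-2)}\,\Pi\operatorname{diag}(\Pi\Xi_t\Pi).
$$

Here $\operatorname{diag}$ is the vector of diagonal entries, and the last term is omitted for $M=2$. The filter needs at most three gains, and the $M+M^2$ entries of $\xi,\Xi$ replace the $M!$ joint association probabilities.

## V. Conclusion

State-dependent association probabilities make the PDA-FPF exact for smooth torus models while preserving its feedback form. For these models with a nonconstant sensor, the best order attainable with finitely many gains is $\lambda^{-3}$, and (8) attains it.

Finite-particle error and gain approximation error are not analysed, and unbounded sensors are not covered. On $\mathbb R^d$, existence of the particle process remains a hypothesis, as it is in [1]. The bounds on $p^G$ hold without that hypothesis.

## Appendix

The standard Kallianpur–Striebel, Zakai, K-S and Wonham formulas are used as in [17]. On each finite horizon, $\bar{\mathsf P}$ denotes the reference measure under which $Z$ is a Wiener process independent of $(X,A)$. The density $\Lambda_t$ of $\mathsf P$ with respect to $\bar{\mathsf P}$ is the stochastic exponential of $\int F_{A_s}(X_s)^TdZ_s$.

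### A. Bias of the modified K-S equation

Put $\mu=1/(M+1)$. For smooth $f$, equations (2) and (4) show that $p_t(f)$ is an Itô process with coefficients bounded uniformly in $q$. Hence $p_t(f)=p_0(f)+O(\sqrt t)$ in $L^2$.

Either choice of $\beta^m$ starts at $\mu$ and satisfies

$$
d\beta^m=q(M+1)(\mu-\beta^m)\,dt+\eta_0\,dt+\eta_1^TdW,
$$

with $\eta_0,\eta_1$ bounded uniformly in $q$. Variation of constants gives $\beta_t^m=\mu+O(\sqrt t)$ in $L^2$. Since $A_t$ is uniform and independent of $X_t$,

$$
\begin{aligned}
\frac d{dt}\mathsf E\big[p_t(h)-h(X_t)\big]
&=\mathsf E\big[p_t(\mathcal Lh)-\mathcal Lh(X_t)\big]+\mathsf E\Big[\operatorname{Var}_{p_t}(h)\sum_m\beta_t^m\big(1_{[A_t=m]}h(X_t)-p_t(h)\big)\Big]\\
&=M\mu(\mu-1)\,p_0(h)\operatorname{Var}_{p_0}(h)+O(\sqrt t).
\end{aligned}
$$

Integration proves Proposition II.1. ∎

### B. Consistency, error inequality and exactness

Let $\Lambda^G$ be the stochastic exponential of $\int G_s(X_s)^TdZ_s$, and put $\sigma_t^G(f)=\bar{\mathsf E}[\Lambda_t^Gf(X_t)\mid\mathcal Z_t]$. After localization by $\mathcal Z$-stopping times, the usual derivation gives

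$$
d\sigma_t(f)=\sigma_t(\mathcal Lf)\,dt+\sigma_t(fG_t)^TdZ_t. \tag{12}
$$

Thus $p^G=\sigma^G/\sigma^G(1)$ solves (11). These definitions apply to any bounded progressive field, including $H$. For bounded $G$, write $\mathsf P^G=\Lambda^G\bar{\mathsf P}$.

**Uniqueness.** Multiply any solution of (11) by the stochastic exponential of $\int\hat G^TdZ$. The result solves (12).

For Lipschitz $a$, the space $C_c^\infty$ is a core for the generator of the Feller semigroup $P_t$ of (1) [18, Thm. 8.2.5]. Hence

$$
\sigma_t(f)=p_0(P_tf)+\int_0^t\sigma_s(G_sP_{t-s}f)^TdZ_s,
$$

first on the domain of the generator and then for bounded Borel $f$.

Let $\delta$ be the difference of two such solutions, and let $T_n$ be the first time that $|c_t|_{\ell^2}\ge n$. The function

$$
m(t)=\sup_{s\le t}\ \sup_{|f|\le1}\bar{\mathsf E}\big[1_{[s\le T_n]}\delta_s(f)^2\big]
$$

is finite. The Itô isometry and Cauchy–Schwarz give $m(t)\le n^2\sum_j\|g_j\|_\infty^2\int_0^tm(s)ds$. Therefore $m=0$.

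**Evolution of $p$.** For $f\in C_c^\infty$, put $\psi_l=\mathsf K^l\cdot\nabla f\in C_c^1$. Apply Itô's formula to $f(X_t^i)$, localize, and integrate out $(X_0^i,B^i)$:

$$
dp(f)=p(\mathcal Lf)dt+\sum_l\Big[p(\psi_l)\,dZ^l+\tfrac12p\big(\mathsf K^l\cdot\nabla\psi_l-(G^l+\hat G^l)\psi_l\big)dt\Big]. \tag{13}
$$

By (10) with test function $\psi_l$, the bracket equals $p(\psi_l)(dZ^l-\hat G^ldt)$. By (10) with test function $f$, $p(\psi_l)=\operatorname{Cov}_p(f,G^l)$. This is (11), which proves (i).

**Evolution of $p^*$.** Let $\rho_t=\bar{\mathsf E}[\Lambda_t\mid X_t,\mathcal Z_t]$. Bayes' rule gives

$$
\bar{\mathsf E}[\Lambda_sF_{A_s}(X_s)\mid X_s,\mathcal Z_s]=\rho_sH_s(X_s).
$$

Condition the integral equation for $\Lambda_t$ and use the Markov property of $X$:

$$
\rho_t=1+\int_0^t\bar{\mathsf E}[\rho_sH_s(X_s)\mid X_t,\mathcal Z_s]^TdZ_s .
$$

The process $\rho_t'=\bar{\mathsf E}[\Lambda_t^H\mid X_t,\mathcal Z_t]$ satisfies the same equation. Since $H$ is bounded,

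$$
\bar{\mathsf E}|\rho_t-\rho_t'|^2\le C\int_0^t\bar{\mathsf E}|\rho_s-\rho_s'|^2ds,
$$

so $\rho=\rho'$. Consequently,

$$
(X_t,Z_{[0,t]})\text{ has the same law under }\mathsf P\text{ and }\mathsf P^H,\qquad p^*=p^H. \tag{14}
$$

**Error inequality.** Suppose first that $G$ is bounded. By Girsanov's theorem and (14), the relative entropy of $\mathsf P^H$ with respect to $\mathsf P^G$ on the paths of $(X,Z)$ up to time $t$ is

$$
\frac12\int_0^t\mathsf E|H_s(X_s)-G_s(X_s)|^2ds .
$$

On $\mathcal Z_t$, their densities with respect to $\bar{\mathsf P}$ are the stochastic exponentials of $\int\hat H^TdZ$ and $\int\hat G^TdZ$. The relative entropy there is $\frac12\int_0^t\mathsf E|\hat H_s-\hat G_s|^2ds$. Restricting the path laws to $(X_t,Z_{[0,t]})$ and applying the chain rule gives (ii).

In general, apply this to the bounded field equal to $G$ up to $T_n$ and to $H$ afterwards. Its filter agrees with $p^G$ up to $T_n$. Monotone convergence completes the proof.

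**Existence.** Assume (A2), with $G$ continuous in $C^\infty$. The field

$$
Y_t(x)=\int_0^tG_s(x)^TdZ_s-\frac12\int_0^t|G_s(x)|^2ds
$$

is continuous in every Sobolev space. The pathwise equation

$$
\partial_t\psi=e^{-Y_t}\mathcal L^\dagger(e^{Y_t}\psi),\qquad\psi_0=p_0, \tag{15}
$$

is a heat equation with lower-order coefficients that are continuous in $t$ and smooth in $x$. Its solution is smooth in $x$ and positive. By Itô's formula $e^Y\psi$ solves (12), so $p^G$ is positive and continuous in $C^\infty$.

Elliptic regularity now gives a gradient gain satisfying (10) for $p^G$, also continuous in $C^\infty$. Insert this gain and $\hat G=p^G(G)$ into (9). After localization, the resulting SDE has Lipschitz coefficients and hence a strong solution.

Its conditional law solves (13), which is now a linear equation. So does $p^G$. Their difference satisfies

$$
d\delta=\Big(\tfrac12\Delta+\mathcal D_0+\tfrac12\sum_l\mathcal D_l^2\Big)\delta\,dt+\sum_l\mathcal D_l\delta\,dZ^l,
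$$

where $\mathcal D_l\delta=-\nabla\cdot(\mathsf K^l\delta)$ and $\mathcal D_0$ is of first order.

Work in the Sobolev space $\mathbb H^{-n}$ with $n>d/2+2$, and let $\star$ denote the adjoint there. The operator $\mathcal D_l+\mathcal D_l^\star$ has order zero. After localization,

$$
(\delta,\mathcal D_l^2\delta)_{-n}+\|\mathcal D_l\delta\|_{-n}^2=\big((\mathcal D_l+\mathcal D_l^\star)\delta,\mathcal D_l\delta\big)_{-n}\le C\|\delta\|_{-n}\|\delta\|_{1-n}.
$$

Also $(\delta,\Delta\delta)_{-n}=\|\delta\|_{-n}^2-\|\delta\|_{1-n}^2$. The drift of $\|\delta\|_{-n}^2$ under $\bar{\mathsf P}$ is thus at most $C\|\delta\|_{-n}^2$. Hence $\delta=0$, and a solution of (9)–(10) has been constructed.

**Exactness.** Put $\sigma_t^\alpha(f)=|\mathcal A|\,\bar{\mathsf E}[\Lambda_tf(X_t)1_{[A_t=\alpha]}\mid\mathcal Z_t]$ and $\sigma=\langle\sigma^\alpha\rangle$. The joint Zakai equation is

$$
d\sigma^\alpha=\mathcal L^\dagger\sigma^\alpha dt+\lambda(\sigma-\sigma^\alpha)dt+\sigma^\alpha F_\alpha^TdZ,\qquad\sigma_0^\alpha=p_0. \tag{16}
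$$

Apply the exponential substitution of (15) to each component. This gives a pathwise parabolic system with nonnegative coupling, so each $\sigma^\alpha$ is positive and continuous in $C^\infty$. Therefore $H=\langle\sigma^\alpha F_\alpha\rangle/\sigma$ is continuous in $C^\infty$.

It is a prediction function: take for $g_j$ the orthonormal Fourier basis of $\mathbb H^n$, with $n>d/2$. Equation (14) now proves (iii). ∎

### C. Upper bound

Write $\eta=O(\lambda^{-\gamma})$ if $\sup_t\|\eta_t\|_{L^n}\le C_n\lambda^{-\gamma}$ for every finite $n$. Define

$$
\mathcal J[\eta]_t=\int_0^te^{-\lambda(t-s)}\eta_s^TdZ_s,\qquad\mathcal I[\eta]_t=\int_0^te^{-\lambda(t-s)}\eta_s\,ds .
$$

By the Burkholder and Minkowski inequalities, $\mathcal J$ gains a factor $\lambda^{-1/2}$ and $\mathcal I$ gains a factor $\lambda^{-1}$. In particular, $\xi=O(\lambda^{-1/2})$ and $\Xi,\tau=O(\lambda^{-1})$.

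Let $f\in C_b^2$, and let $Y=\mathcal J[\eta]$. Since $X$ and $Z$ have no cross variation,

$$
\mathcal J[f(X)\eta]_t=f(X_t)Y_t-\int_0^te^{-\lambda(t-s)}Y_s\,df(X_s). \tag{17}
$$

The same holds with $\mathcal I$ in place of $\mathcal J$. If $Y=O(\lambda^{-\gamma})$, the last integral is $O(\lambda^{-\gamma-1/2})$. The next lemma gains another half power after conditioning.

**Lemma C.1.** For $f\in C_b^2$ and $0\le s<s'\le t$ with $s'-s\le1$,

$$
\big\|\mathsf E[f(X_{s'})-f(X_s)\mid X_t,\mathcal Z_t]\big\|_{L^4}\le C_f\,(s'-s).
$$

*Proof.* Let $\chi$ be the piecewise linear tent function that vanishes outside $[s-1,s']$ and equals $1$ at $s$. For a unit vector $e$, put $X_u^\epsilon=X_u+\epsilon\chi_ue$. Let $R_\epsilon$ be $p_0(X_0^\epsilon)/p_0(X_0)$ times the stochastic exponential, at time $t$, of

$$
\int\big(a(X^\epsilon)-a(X)-\epsilon\dot\chi e\big)^TdB+\int\big(F_A(X^\epsilon)-F_A(X)\big)^TdW .
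$$

By Girsanov's theorem, $(X^\epsilon,Z)$ under $R_\epsilon\mathsf P$ has the law of $(X,Z)$ under $\mathsf P$. Since $X^\epsilon=X$ on $[s',t]$,

$$
\mathsf E[R_\epsilon\mid\mathcal H]=1,\qquad\mathcal H=\sigma(X_{s'},X_t)\vee\mathcal Z_t .
$$

The map $\epsilon\mapsto R_\epsilon$ is differentiable at zero in $L^1$. Indeed, $p_0\in W^{1,1}$, and the two integrands divided by $\epsilon$ converge boundedly. Its derivative,

$$
\frac{e^T(B_{s'}-B_s)}{s'-s}-e^T(B_s-B_{(s-1)^+})+\chi_0\,\partial_e\log p_0(X_0)+\int\chi\,(\partial_ea)^TdB+\int\chi\,(\partial_eF_A)^TdW,
$$

has zero conditional mean given $\mathcal H$.

All terms except the first are uniformly bounded in $L^4$, because $\chi$ is supported in an interval of length at most $2$. Thus $\|\mathsf E[B_{s'}-B_s\mid\mathcal H]\|_{L^4}\le C(s'-s)$. Finally, Taylor's formula gives

$$
f(X_{s'})-f(X_s)=\nabla f(X_{s'})\cdot(B_{s'}-B_s)+O(s'-s)\quad\text{in }L^4.
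$$

Condition on $\mathcal H$ and then on $(X_t,\mathcal Z_t)$. ∎

Take $Y$ in (17) to be a component of $\xi$, and approximate the last integral by left Riemann sums in $L^2$. The values $Y_s$, $s\le t$, are $\mathcal Z_t$-measurable. The lemma and Hölder's inequality give

$$
\Big\|\mathsf E\Big[\int_0^te^{-\lambda(t-s)}Y_s\,df(X_s)\,\Big|\,X_t,\mathcal Z_t\Big]\Big\|_{L^2}\le C\int_0^te^{-\lambda(t-s)}\|Y_s\|_{L^4}ds\le C\lambda^{-3/2}. \tag{18}
$$

Now condition on the whole target path, and set $u_t^\alpha=|\mathcal A|\,\mathsf P(A_t=\alpha\mid X,\mathcal Z_t)$. With all functions evaluated along $X$, the Wonham equation reads

$$
u^\alpha=1+\mathcal J[\Theta^\alpha(u)]-\mathcal I\big[\Theta^\alpha(u)^T\langle uF\rangle\big],\qquad\Theta^\alpha(u)=u^\alpha\big(F_\alpha-\langle uF\rangle\big). \tag{19}
$$

Since $u$ is bounded, $u^\alpha=1+O(\lambda^{-1/2})$. Substituting this in (19) and using (17) gives $u^\alpha=1+v_\alpha^T\xi+O(\lambda^{-1})$. Therefore

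$$
\Theta^\alpha(u)=v_\alpha+(v_\alpha v_\alpha^T-\Sigma)\xi+O(\lambda^{-1}).
$$

Substitute once more, and apply (17) to the terms of order $\lambda^{-1}$:

$$
u^\alpha=1+\mathcal J[v_\alpha]+v_\alpha^T\Xi v_\alpha-\operatorname{tr}(\Sigma\Xi)-\tau v_\alpha^T\bar F+O(\lambda^{-3/2}).
$$

By (17)–(18), conditioning on $(X_t,\mathcal Z_t)$ replaces $\mathcal J[v_\alpha]_t$ by $v_\alpha(X_t)^T\xi_t$, with $L^2$ error at most $C\lambda^{-3/2}$. Multiply by $F_\alpha(X_t)$ and average over $\alpha$. For almost every $t$, this proves the case $k=3$ of

$$
\mathsf E|H_t(X_t)-G_t^{(k)}(X_t)|^2\le C\lambda^{-k}. \tag{20}
$$

The other cases follow because $G^{(3)}-G^{(k)}=O(\lambda^{-k/2})$. Theorem III.1(ii) now gives Theorem III.2(i). ∎

### D. Uniformity in time

Projection changes $\xi$ by at most $|\xi|^3$, and likewise for $\Xi$. Thus (20) holds for the clipped field $G$, whose weights are bounded uniformly in $\lambda$. Put $D_t=D(p_t^*\|p_t^G)$.

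Fix $t$ and condition on $\mathcal Z_t$. Let $y$ consist of $X_{t+1}$ and the observation increments on $[t,t+1]$. Let $\mathcal T_x^H,\mathcal T_x^G$ be its laws given $X_t=x$ under $\mathsf P^H,\mathsf P^G$. The joint laws $\nu^H=p_t^*\otimes\mathcal T^H$ and $\nu^G=p_t^G\otimes\mathcal T^G$ satisfy

$$
D(\nu^H\|\nu^G)=D_t+\ell_t,\qquad\ell_t=\int D(\mathcal T_x^H\|\mathcal T_x^G)\,p_t^*(dx).
$$

Girsanov's theorem, (14) and (20) give $\mathsf E\ell_t\le C\lambda^{-k}$.

**Minorization.** Let $\Omega_0$ be the event that $|\int_t^s(c^j)^TdZ|\le R$ for all $j$ and all $s\in[t,t+1]$. By Doob's inequality, a fixed $R$ ensures $\mathcal T_x^H(\Omega_0)\ge\frac12$. On $\Omega_0$, the field $Y$ and the coefficients of (15), restarted at $t$, are uniformly bounded.

Aronson's theorem [19] gives two-sided Gaussian bounds for the fundamental solution of a heat equation with bounded lower-order coefficients. The constants depend only on the coefficient bounds, the dimension and the time horizon. By periodization, the density $U(x,y)$ of $\mathcal T_x^G$ with respect to Lebesgue $\otimes$ Wiener measure satisfies

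$$
\epsilon_0\le U(x,y)\le\epsilon_0^{-1}\quad\text{on }\Omega_0,
$$

for a fixed $\epsilon_0>0$.

**Splitting.** Under both joint laws, mark the pair $(x,y)$ with probability $\epsilon_01_{\Omega_0}/U(x,y)$.

Under $\nu^G$, the probability of a mark given $x$ is a constant $\kappa_0$. Given a mark and $y$, the variable $x$ has law $p_t^G$.

Under $\nu^H$, the probability of a mark given $x$ is some $\kappa(x)\in[\epsilon_0^2/2,1]$. Pinsker's inequality gives $p_t^*((\kappa-\kappa_0)^2)\le\ell_t/2$. Hence $\omega=\kappa/p_t^*(\kappa)$ lies in a fixed compact subset of $(0,\infty)$, and $p_t^*((\omega-1)^2)\le C\ell_t$.

Apply the chain rule by first revealing $y$ and whether the pair is marked. This contributes at least $\mathsf E[D_{t+1}\mid\mathcal Z_t]$. In the remaining conditional term, keep only the marked pairs and use convexity. The result is

$$
D_t+\ell_t\ge\mathsf E[D_{t+1}\mid\mathcal Z_t]+p_t^*(\kappa)\,D(\omega p_t^*\|p_t^G). \tag{21}
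$$

**Contraction.** Let $\Phi(z)=z\log z-z+1$. For $\omega$ in the compact set above,

$$
\Phi(z)\le C\big[\Phi(\omega z)+z(\omega-1)^2\big],\qquad z\ge0.
$$

For large $z$, this holds because $\Phi(z)$ and $\Phi(\omega z)$ are comparable. For bounded $z$, it follows because $\Phi(z)$ is comparable to $(z-1)^2$ on bounded sets.

Set $z=dp_t^*/dp_t^G$ and integrate against $p_t^G$. This gives $D(\omega p_t^*\|p_t^G)\ge cD_t-C\ell_t$. By (21), for some fixed $c'\in(0,1)$,

$$
\mathsf ED_{t+1}\le(1-c')\,\mathsf ED_t+C\lambda^{-k}.
$$

Theorem III.1(ii) gives $\mathsf ED_t\le C\lambda^{-k}$ on $[0,1]$. Iteration proves Theorem III.2(ii). ∎

### E. Lower bound

The upper bound in Theorem III.2(iii) follows by taking $G=G^{(k)}$. The lower bound has four steps. Constants may now depend on $T$.

**Step 1: An accurate filter has an accurate prediction function.** Let $p=p^G$, and let $f$ be smooth with $|f|\le1$. Put

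$$
e=(p^*-p)(f),\qquad\delta=\hat H-\hat G,\qquad b=\operatorname{Cov}_{p^*}(f,H)-\operatorname{Cov}_p(f,G).
$$

With the innovation $dI=dZ-\hat H\,dt$, equations (11) and (14) give

$$
de=\big[(p^*-p)(\mathcal Lf)+(b-\operatorname{Cov}_{p^*}(f,H))^T\delta\big]dt+b^TdI .
$$

Since $|e|\le\|p^*-p\|_1\le2$, the drift of $e^2$ is at least

$$
\tfrac12|b|^2-C(1+\|\mathcal Lf\|_\infty)\big(\|p^*-p\|_1^2+|\delta|^2\big).
$$

Localization and Pinsker's inequality yield $\int_0^T\mathsf E|b|^2dt\le C(1+\|\mathcal Lf\|_\infty)\mathcal E_T(G)$. Moreover,

$$
p^*(fH)-p(fG)=b+e\hat H+p(f)\delta .
$$

Summing over Fourier modes gives, for $n>d/2+1$,

$$
\int_0^T\mathsf E\,\|p_t^*H_t-p_tG_t\|_{-n}^2\,dt\le C\,\mathcal E_T(G). \tag{22}
$$

The constant does not depend on $G$.

**Step 2: The next term in the expansion of $H$.** Work under $\bar{\mathsf P}$ on $[0,T]$. For smooth random functions, $O(\lambda^{-\gamma})$ refers to all moments of every $C^n$ norm. For random distributions, it refers to all moments of some fixed negative Sobolev norm. Orders add under multiplication by smooth functions and are preserved by $\mathcal L^\dagger$. The operators $\mathcal J,\mathcal I$ gain the same powers as before.

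The measures in (16) are $O(1)$, since their masses have bounded moments. Also $\sigma_t-\sigma_s=O(\sqrt{t-s})$, because $\lambda$ cancels when (16) is averaged over $\alpha$.

Hold $x$ fixed in (19), and perform three Picard iterations starting from $1$. Call the result $w^\alpha_t(x)$, and put $\tilde G=\langle wF\rangle$. The components of $\tilde G$ are polynomials of bounded degree in the entries of the $F_\alpha(x)$. They therefore lie in a fixed finite-dimensional space.

The $j$-th iteration changes the iterate by $O(\lambda^{-j/2})$. Thus $w^\alpha=1+v_\alpha^T\xi+O(\lambda^{-1})$, and

$$
dw^\alpha=\lambda(1-w^\alpha)dt+\Theta^\alpha(w)^T(dZ-\tilde G\,dt)+\varrho_0\,dt+\varrho_1^TdZ,\qquad\varrho_0,\varrho_1=O(\lambda^{-3/2}).
$$

Put $e^\alpha=\sigma^\alpha-w^\alpha\sigma$. Equation (16) and Itô's formula give

$$
e^\alpha=\mathcal I\big[[\mathcal L^\dagger,w^\alpha]\sigma\big]+\mathcal I[\eta_0]+\mathcal J[\eta_1], \tag{23}
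$$

where

$$
\begin{aligned}
[\mathcal L^\dagger,w]\sigma&=(\tfrac12\Delta w-a\cdot\nabla w)\sigma+\nabla w\cdot\nabla\sigma,\\
\eta_0&=\mathcal L^\dagger e^\alpha-(\Theta^\alpha(w)+\varrho_1)^T\langle eF\rangle-\sigma(\varrho_0+\varrho_1^T\tilde G),\\
\eta_1&=e^\alpha F_\alpha-w^\alpha\langle eF\rangle-\sigma\varrho_1 .
\end{aligned}
$$

The first term of (23) is $O(\lambda^{-3/2})$. Starting from $e=O(1)$, three applications of (23) give $e=O(\lambda^{-3/2})$. Its last two terms are then $O(\lambda^{-2})$.

In the first term, replace $w_s^\alpha$ by $1+v_\alpha^T\xi_s$ and $\sigma_s$ by $\sigma_t$. Each replacement costs $O(\lambda^{-2})$. Since $\sigma H=\sigma\tilde G+\langle eF\rangle$ and $\langle v\rangle=0$,

$$
\sigma H=\sigma\tilde G+\mathcal N(\sigma)\zeta+O(\lambda^{-2}),\qquad\mathcal N(\sigma)=\big\langle v\,([\mathcal L^\dagger,v]\sigma)^T\big\rangle, \tag{24}
$$

where $\zeta_t=\mathcal I[\xi]_t=\int_0^t(t-s)e^{-\lambda(t-s)}dZ_s$.

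**Step 3: A smaller error forces the next term into $V$.** Put $\epsilon=\lambda^{-k/2}$. If the lower bound fails, there are a sequence $\lambda\to\infty$ and prediction functions $G$, with components in $V$, such that $\mathcal E_T(G)=o(\epsilon^2)$. When $k=3$, enlarge $V$ to contain the components of $\tilde G$.

All quantities below are functionals of $Z$. The symbols $o_P,O_P$ refer to $dt\otimes$ Wiener measure. Estimates in probability transfer from $\mathsf P$ to $\bar{\mathsf P}$ because $\mathsf E\Lambda_T^{-2}$ is bounded uniformly in $\lambda$. For the same reason, $1/\sigma_t(1)=O_P(1)$.

Let $\bar p=p^{\bar F}$. This functional does not depend on $\lambda$. By Theorem III.2(i) and the assumption on $G$,

$$
\|p^*-\bar p\|_1=o_P(1),\qquad\|p^*-p\|_1=o_P(\epsilon).
$$

Use (20) with $k+1$ when $k\le2$, and (24) when $k=3$. For a sufficiently large fixed $n$,

$$
p^*H=p^*G'+\epsilon\,\bar p\,R\,\theta+o_P(\epsilon)\quad\text{in }\mathbb H^{-n}. \tag{25}
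$$

The matrix $R_t(x)$ does not depend on $\lambda$, and the vector $\theta_t$ does not depend on $x$. They are listed below, together with $Q=\lim_{\lambda\to\infty}\bar{\mathsf E}[\theta_t\theta_t^T]$ for $t>0$, computed by the Itô isometry.

| $k$ | $G'$ | $R$ | $\theta$ | $Q$ |
|---|---|---|---|---|
| 0 | $0$ | $\bar F$ | $1$ | $1$ |
| 1 | $G^{(1)}$ | $\Sigma$ | $\lambda^{1/2}\xi$ | $I/2$ |
| 2 | $G^{(2)}$ | $(-\Sigma\bar F,\ \langle v\otimes v\otimes v\rangle)$ | $\lambda(\tau,\Xi)$ | $\operatorname{diag}(1,I/4)$ |
| 3 | $\tilde G$ | $\mathcal N(\bar p)/\bar p$ | $\lambda^{3/2}\zeta$ | $I/4$ |

Since $\bar p_t>0$, multiplication by $\bar p_t$ is injective from $V$ to $\mathbb H^{-n}$. Multiplication by $p_t$ or $p_t^*$ therefore has an inverse on its range of norm $O_P(1)$.

By (22), $pG=p^*H+o_P(\epsilon)$. Hence $G=O_P(1)$, and so $p^*G=p^*H+o_P(\epsilon)$. Equation (25) becomes

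$$
p^*(G-G')/\epsilon=\bar pR\theta+o_P(1).
$$

It follows that $(G-G')/\epsilon=O_P(1)$, so $p^*$ may be replaced by $\bar p$ on the left. Thus

$$
\theta_t^TS_t\theta_t:=\operatorname{dist}_{-n}^2(\bar p_tR_t\theta_t,\ \bar p_tV^r)=o_P(1).
$$

The matrix $S_t$ of this quadratic form is positive semidefinite, continuous and adapted, and does not depend on $\lambda$.

Put $\tilde S=S/(1+\operatorname{tr}S)$. The fourth moments of $\theta$ are bounded, so

$$
\int_0^T\bar{\mathsf E}[\theta_t^T\tilde S_t\theta_t]\,dt\to0 .
$$

For fixed $s<t$, restarting the equations for $\xi,\Xi,\tau,\zeta$ at $s$ changes $\theta_t$ by an exponentially small amount in $L^2$. The restarted vector is independent of $\mathcal Z_s$. Hence $\bar{\mathsf E}[\theta_t^T\tilde S_s\theta_t]\to\bar{\mathsf E}\operatorname{tr}(Q\tilde S_s)$.

Let $s\uparrow t$, using continuity of $\tilde S$ and the fourth-moment bound. The same limit holds with $\tilde S_t$. Since $Q$ is positive definite, Fatou's lemma gives $S=0$.

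Thus, almost surely, every entry of $R_t$ lies in $V$ for all $t\le T$. If $k\le2$, this says that $V_{k+1}\subset V$, contrary to the definition of $k$.

**Step 4: For $k=3$, no finite-dimensional space suffices.** The unnormalized averaged filter is

$$
\bar\sigma_t[z]=\exp\big(\bar F^Tz_t-\tfrac t2|\bar F|^2\big)\,\psi_t,
$$

evaluated at $z=Z$, where $\psi$ solves (15) with this exponent as $Y_t$. The formula makes sense for every bounded measurable path $z$. Parabolic energy estimates show that $\bar\sigma_t[z]$ converges in $C^\infty$ under bounded pointwise convergence of $z$.

Fix an index $i$. By (24),

$$
R_t^{ii}=f_0+\tfrac12\nabla\Sigma_{ii}\cdot\nabla\log\bar\sigma_t[Z]
$$

for a fixed function $f_0$. This belongs to $V$ almost surely. Since Wiener measure has full support, it belongs to $V$ for all continuous paths starting at zero. By approximation, the same holds for right-continuous step paths starting at zero.

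Let $\mathcal R$ be the set of functions $\log\bar\sigma_t[z]$ for such step paths and $0<t<T$. Let $\mathcal U$ be the closed linear span, in $C^\infty$, of differences of elements of $\mathcal R$. Then

$$
\nabla\Sigma_{ii}\cdot\nabla\phi\in V\qquad\text{for all }\phi\in\mathcal U. \tag{26}
$$

Adding a unit jump to $z^i$ at time $t$ shows that $\phi\in\mathcal R$ implies $\phi+\bar F_i\in\mathcal R$. In particular, $\bar F_i\in\mathcal U$. Holding $z$ constant after $t$ and differentiating from the right shows that, for $\phi\in\mathcal R$,

$$
\mathcal Q(\phi):=\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2-a\cdot\nabla\phi-\nabla\cdot a-\tfrac12|\bar F|^2\in\mathcal U .
$$

Put $\mathcal D=\nabla\bar F_i\cdot\nabla$. For $\phi,\phi'\in\mathcal R$,

$$
\mathcal D(\phi-\phi')=\mathcal Q(\phi+\bar F_i)-\mathcal Q(\phi)-\mathcal Q(\phi'+\bar F_i)+\mathcal Q(\phi')\in\mathcal U .
$$

Thus $\mathcal U$ is invariant under $\mathcal D$ and contains every $\mathcal D^j\bar F_i$. By (26) and the finite dimension of $V$, there is a nonzero polynomial $P$ with

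$$
\nabla\Sigma_{ii}\cdot\nabla P(\mathcal D)\bar F_i=0. \tag{27}
$$

Choose $i$ to correspond to a nonconstant component $g$ of $h$ in the first observation. Put $\mathcal D_g=\nabla g\cdot\nabla$.

- *Single target.* Here $\bar F_i=\mu g$ and $\Sigma_{ii}=\mu(1-\mu)g^2$. Equation (27) reads $g\,\mathcal D_gP_1(\mathcal D_g)g=0$ for a nonzero polynomial $P_1$.
- *Multiple targets.* Here $\bar F_i=\frac1M\sum_ng(x^n)$ and $\Sigma_{ii}=\frac1M\sum_n(g(x^n)-\bar F_i)^2$. Equation (27) reads $\sum_n(g(x^n)-\bar F_i)\,[\mathcal D_gP_1(\mathcal D_g)g](x^n)=0$, again with $P_1\ne0$. Place $x^2,\dots,x^M$ at a maximum point of $g$. Only the term $n=1$ survives, and $g(x^1)-\bar F_i=\frac{M-1}M(g(x^1)-\max g)$.

In both cases there is a constant $g_0$ such that

$$
(g-g_0)\,\mathcal D_gP_1(\mathcal D_g)g=0 .
$$

Let $\dot x_s=\nabla g(x_s)$, $s\in\mathbb R$, pass through a noncritical point of $g$. The function $y(s)=g(x_s)$ is bounded and strictly increasing, so it equals $g_0$ at most once. By continuity, it satisfies $\frac d{ds}P_1(\frac d{ds})y=0$ on all of $\mathbb R$.

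A solution of a nontrivial constant-coefficient linear equation that is bounded on $\mathbb R$ is a finite trigonometric sum. It is therefore almost periodic and cannot be strictly increasing. This contradiction proves Theorem III.2(iii) and completes the proof of Theorem IV.1. ∎
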